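\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Kl}{Kl}
\newcommand{\F}{\mathbb F}
\newcommand{\uu}{\mathbf u}
\newcommand{\fraw}{f_{\mathrm{raw}}}
\newcommand{\leap}{L_{\mathrm{ANF}}^{\mathrm{joint}}}

\title{Approximate Redundancy and Intrinsic Complexity\\ in Finite-Field Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
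\maketitle

\begin{abstract}
Two coordinate forms of one operation can agree on many inputs without being
equal. For inversion in $\F_{2^n}$, Zhang and Zhang showed that equality occurs
exactly for ordered bases in a common Galois orbit. We determine the proportion
of agreeing inputs for every pair of bases. It is $4^{-d}+O(2^{-2n/27})$, where
$d$ is the rank distance between the two orbits. Distinct inversion maps never
agree on more than three quarters of their inputs, and for $n\ge28$ the largest
possible number of agreements is exactly
$\lfloor(2^{n/2}+1)^2/4\rfloor+2$. The main tool is a stability form of Hua's
theorem that holds in every finite field, for pairs of affine permutations, and
down to polynomially small agreement. We also settle the values left open for
the complete raw formulation, in which the basis is an input. Its algebraic
degree is $3(n-1)$ and its joint ANF leap is $n$. When only invertible basis
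matrices must be handled correctly, the least possible degree is $3n-5$ for
every $n\ge3$.
\end{abstract}

\section{Introduction}

A classification of equivalent representations tells us when two coordinate
maps coincide everywhere. An observer who sees only some of their values needs
more information, since inequivalent representations might still behave alike
on most inputs. Likewise, a formula for a map may be more complicated than its
values on the valid inputs require. Two problems result: to measure how closely
inequivalent representations can imitate each other, and to find out how much
of the algebraic complexity of a task is unavoidable.

\subsection{Exact Symmetries of Inversion}

Each ordered $\F_2$-basis $B$ of $\F_{2^n}$ turns field inversion into a map
$\Inv_B$ on $\F_2^n$. Zhang and Zhang~\cite[Theorem~6]{ZZ} proved that
$\Inv_B=\Inv_{B'}$ precisely when $B'$ is a Galois conjugate of $B$. Their
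proof uses Hua's theorem~\cite{Hua}, by which an additive bijection of a field
that fixes $1$ and preserves inverses is an automorphism. Yuan et
al.~\cite{Yuan} classified the pairs of linear maps that intertwine inversion
with itself, and K\"olsch~\cite{Kolsch} described its CCZ-equivalence class in
characteristic two. Two later papers of Zhang and Zhang~\cite{ZZ2,ZZ3} treat
the linear symmetries of inversion followed by an affine layer. All of these
results concern identities that hold at every input.

Approximate identities have been considered in neighboring settings.
Csajb\'ok~\cite{Csajbok} and Mattarei~\cite{Mattarei} studied subspaces that
contain the inverses of many of their elements. Baudrin et al.~\cite{Baudrin}
studied, for general S-boxes, how often an affine map on the input corresponds
to an affine map on the output. Kazhdan and Ziegler~\cite{KZ} considered
stability problems in which errors are measured by rank. We know of no earlier
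description of the linear maps that commute with inversion on a given positive
proportion of a finite field.

\subsection{Approximate Redundancy and Intrinsic Complexity}

We sharpen each of the two questions asked in~\cite{ZZ}.

\medskip\noindent
\textbf{Question 1 (Approximate redundancy).}
For arbitrary bases $B$ and $B'$, on what proportion of inputs do $\Inv_B$ and
$\Inv_{B'}$ agree? How close can two distinct inversion maps be?

\medskip\noindent
\textbf{Question 2 (Intrinsic complexity).}
What are the exact degree and joint ANF leap of the map $\fraw$ that receives
both the basis matrix and the operand? What degree is needed if the values at
singular matrices may be chosen freely?

\medskip
For the second question, \cite{ZZ} bounds the degree above by $3(n-1)$ and the
leap below by $n$. It verifies equality by computer for $n=3,4$, and leaves
open both the general case and the restriction to invertible matrices.

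\subsection{Two Chains of Results}

\noindent
\textbf{Approximate redundancy.}
Let $d$ be the least rank of the difference between the matrix of $B'$ and the
matrix of a Galois conjugate of $B$. These two bases assign the same
coordinates to the elements of a subspace of codimension $d$. The inversion
maps agree whenever an element and its inverse both lie in that subspace, which
happens with probability about $4^{-d}$. The main task is to show that no other
mechanism produces substantial agreement. We do this by counting triples of
agreeing inputs. The count shows that the transition map nearly intertwines
many multiplication maps, and a field automorphism can be reconstructed from
them.

\medskip\noindent
\textbf{Intrinsic complexity.}
In a self-dual basis, the two highest layers of the algebraic normal form (ANF)
of inversion have explicit descriptions. The top layer gives $\fraw$ its degree
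$3(n-1)$. On invertible matrices that layer collapses to degree at most $2n-2$,
and the next layer determines the answer.

\subsection{Contributions}

\begin{itemize}
\item \textbf{Agreement for every pair of bases.}
The proportion of agreeing inputs is within $3\cdot2^{-2n/27}$ of $4^{-d}$
(Theorem~\ref{thm:main}). As a consequence, $\Theta(n)$ random examples are
necessary and sufficient to determine the Galois orbit
(Corollary~\ref{cor:samples}).

\item \textbf{Separation of distinct tasks.}
For every $n\ge2$, the hypothesis $\Inv_B=\Inv_{B'}$ in~\cite{ZZ} can be
weakened to agreement above $3/4$ (Theorem~\ref{thm:gap}). For $n\ge28$ we find
the exact threshold, which tends to $1/4$ (Theorem~\ref{thm:extremal}).

\item \textbf{Stability in every finite field.}
For affine permutations $S,T$ of $\F_q$, we count the solutions of
$S(x)T(x^{-1})=1$ with a power-saving error term that is uniform in $S$, $T$
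and the characteristic (Theorem~\ref{thm:stability}).

\item \textbf{Exact complexity of the raw formulation.}
The degree is $3(n-1)$ and the joint ANF leap is $n$ for $n\ge2$. The degree on
invertible matrices is $3n-5$ for $n\ge3$
(Theorems~\ref{thm:degree}--\ref{thm:leap}).
\end{itemize}

\section{Agreement of Inversion Maps and Distance between Orbits}
\label{sec:setup}

This section expresses agreement and distance through the transition map
between two bases. It then establishes a separation between distinct tasks that
is valid in every dimension.

\subsection{Coordinates and transition maps}

Let $n\ge2$, $q=2^n$, $F=\F_q$ and $V=\F_2^n$, and put $0^{-1}=0$. We use the
notation of~\cite{ZZ}, with indices running from $1$ to $n$. For an ordered
basis $B=(b_1,\dots,b_n)$, the coordinate vector of $x\in F$ is $[x]_B$, and
\[
\Inv_B([x]_B)=[x^{-1}]_B .
\]
Fix any reference basis $E=(e_1,\dots,e_n)$. Put $J_n=\Inv_E$, and let $P_B$ be
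the matrix with columns $[b_i]_E$. The Frobenius map $\sigma(x)=x^2$ acts on
bases entry by entry, and $\mathcal O(B)$ denotes the orbit of $B$. We write
$\Tr$ for the trace from $F$ to $\F_2$. In compositions of linear maps, a field
element stands for multiplication by that element.

\begin{definition}[Agreement and orbit distance]
For ordered bases $B$ and $B'$, set
\begin{align*}
\agr(B,B')&=q^{-1}\,\bigl|\{\uu\in V:\Inv_B(\uu)=\Inv_{B'}(\uu)\}\bigr|,\\
d(B,B')&=\min_{0\le r<n}\rank\bigl(P_{B'}-P_{\sigma^r(B)}\bigr).
\end{align*}
\end{definition}

\begin{lemma}[Transition map]\label{lem:transition}
Let $S:F\to F$ be the linear bijection with $S(b_i)=b_i'$ for all $i$. Then
\[
q\cdot\agr(B,B')=\bigl|\{x\in F:S(x^{-1})=S(x)^{-1}\}\bigr|,
\qquad
d(B,B')=\min_r\rank(S-\sigma^r).
\]
\end{lemma}

\begin{proof}
We have $[x]_B=[S(x)]_{B'}$ for all $x$. At this vector, $\Inv_B$ takes the
value $[S(x^{-1})]_{B'}$ and $\Inv_{B'}$ takes the value $[S(x)^{-1}]_{B'}$.
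This gives the first formula. The second holds because
$P_{B'}-P_{\sigma^r(B)}$ represents $S-\sigma^r$ in the bases $B$ and $E$.
\end{proof}

In particular, bases in one orbit have distance $0$ and agreement $1$.

\subsection{A gap in every dimension}

When the agreement is close to $1$, Hua's identity can be applied at most
inputs. A rank argument then removes the exceptions.

\begin{theorem}[Uniform separation]\label{thm:gap}
For every $n\ge2$,
\[
\agr(B,B')>\tfrac34\quad\Longleftrightarrow\quad B'\in\mathcal O(B).
\]
\end{theorem}

\begin{proof}
Only the forward implication needs proof. Let $S$ be the transition map, let
$G=\{x:S(x^{-1})=S(x)^{-1}\}$, and suppose that $m=q-|G|<q/4$. The expression
\[
D_u(v)=S(u^2v)+S(u)^2S(v)
\]
is additive in each of $u,v\in F$.

Fix a nonzero $u\in G$, and put $v_1=v^{-1}+u$ and $v_2=u^{-1}+v_1^{-1}$. Both
$v\mapsto v_1$ and $v\mapsto v_2$ permute $F$, so $v,v_1,v_2\in G$ for at least
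$q-3m$ values of $v$. We claim that $D_u(v)=0$ for each of them. This is
immediate for $v\in\{0,u^{-1}\}$. For other $v$, Hua's identity reads
$v_2^{-1}=u+u^2v$. It applies also to the pair $S(u),S(v)$, and therefore
\[
S(u+u^2v)=\Bigl(S(u)^{-1}+\bigl(S(v)^{-1}+S(u)\bigr)^{-1}\Bigr)^{-1}
=S(u)+S(u)^2S(v).
\]
The claim follows. Hence $|\ker D_u|\ge q-3m>q/4$, and $\rank D_u\le1$ for all
$u\in G$.

Every $2\times2$ minor of $D_u$ is a Boolean function of $u$ of degree at most
$2$ that vanishes on $G$. A nonzero Boolean function of degree at most $2$ is
nonzero on at least a quarter of its inputs~\cite[Chapter~13]{MS}. Thus
$\rank D_u\le1$ for all $u\in F$. If $n\le3$, then $q-3m>q/2$, so $D_u=0$ for
$u\in G$, and for all $u$ because $G$ spans $F$. In every case,
$3\rank D_u<n$ for all $u$.

Define an additive bijection $\varphi$ by $\varphi(u^2)=S(u)^2$. Direct
expansion gives
\[
\bigl(\varphi(u^2v^2)+\varphi(u^2)\varphi(v^2)\bigr)S
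=D_{uv}+D_u\circ v^2+\varphi(u^2)D_v .
\]
The right side has rank less than $n$, so the scalar on the left is zero. Thus
$\varphi$ is a field automorphism. Finally,
$S(u)^2=\varphi(u^2)=\varphi(u)^2$ shows that $S=\varphi$.
\end{proof}

This argument needs three events to occur together, and it gives nothing once
the agreement falls to $2/3$. The next section develops a method for small
agreement.

\section{Approximate Symmetries of Inversion}
\label{sec:stability}

In this section only, $F=\F_q$ with $q=p^n$ for an arbitrary prime $p$.
Linearity, subspaces and ranks are taken over $\F_p$. We fix affine
permutations $S,T$ of $F$, with linear parts $S_0,T_0$.

\begin{definition}[Solution count and semilinear overlap]
Let
\[
N(S,T)=\bigl|\{x\in F^\times:S(x)T(x^{-1})=1\}\bigr|.
\]
For $c\in F^\times$ and $\tau\in\Aut(F)$, put
\[
w_{c,\tau}=\frac{|\{x\in F:S(x)=c\tau(x)\}|}{q}\cdot
\frac{|\{y\in F:T(y)=c^{-1}\tau(y)\}|}{q}.
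\]
The \emph{semilinear overlap} is $w(S,T)=\max_{c,\tau}w_{c,\tau}$.
\end{definition}

We will show that $\varepsilon=N(S,T)/q$ is always close to $w(S,T)$.

\subsection{Low-rank perturbations of semilinear maps}

We use Weil's bound for Kloosterman sums~\cite[Theorem~5.45]{LN}. If $\chi$ is
a nontrivial additive character of $F$ and $(a,b)\ne(0,0)$, then
\begin{equation}\label{eq:weil}
\Bigl|\sum_{x\in F^\times}\chi(ax+bx^{-1})\Bigr|\le2\sqrt q .
\end{equation}
The following consequence is standard.

\begin{lemma}[Products in affine subspaces]\label{lem:weil}
For affine subspaces $U,W\subseteq F$ and $\gamma\in F^\times$, the number of
pairs $(x,y)\in U\times W$ with $xy=\gamma$ differs from $|U||W|/q$ by at most
$2\sqrt q$.
\end{lemma}

\begin{proof}
We may assume that $U=x_0+U_0$ and $W=y_0+W_0$ are nonempty. Let $U_0^\perp$ be
the set of $a$ with $\chi(ax)=1$ for all $x\in U_0$, and define $W_0^\perp$ in
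the same way. By orthogonality, the number of pairs is the average of
\[
\chi(-ax_0-by_0)\sum_{x\in F^\times}\chi(ax+b\gamma x^{-1})
\]
over $(a,b)\in U_0^\perp\times W_0^\perp$. The term $(0,0)$ equals $q-1$ and
has weight $|U||W|/q^2$. Every other term is bounded by~\eqref{eq:weil}.
\end{proof}

\begin{lemma}[Counting near a semilinear pair]\label{lem:near}
Let $c,c'\in F^\times$ and $\tau\in\Aut(F)$, and put
$k=\rank(S_0-c\tau)+\rank(T_0-c'\tau)$. If $cc'\ne1$, then $N(S,T)\le2p^k$. If
$cc'=1$, then
\[
-2\sqrt q\le N(S,T)-q\,w_{c,\tau}\le2\sqrt q+2p^k .
\]
\end{lemma}

\begin{proof}
For $x\in F^\times$, put $X=\tau(x)$, $s=S(x)-cX$ and $t=T(x^{-1})-c'X^{-1}$.
The pair $(s,t)$ takes at most $p^k$ values. The equation $S(x)T(x^{-1})=1$
becomes
\[
ctX^2+(cc'+st-1)X+c's=0 .
\]
For given $(s,t)$ this has at most two solutions, unless $s=t=0$ and $cc'=1$.
In that case every $x$ with $s=t=0$ is a solution. By Lemma~\ref{lem:weil}, the
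number of these $x$ is within $2\sqrt q$ of $q\,w_{c,\tau}$.
\end{proof}

It remains to prove that a large solution count forces $k$ to be small for some
$c,c',\tau$.

\subsection{From inversion to multiplication}

\begin{definition}[Multiplication defect]
For $(\lambda,\mu)$ in the ring $F\times F$, let
\[
\rho(\lambda,\mu)=\rank(S_0\lambda-\mu S_0)+\rank(T_0\lambda-\mu T_0),
\qquad
\kappa(\lambda)=\max_{\mu\in F}p^{-\rho(\lambda,\mu)} .
\]
\end{definition}

Put $\iota=1$ if $p=2$, and $\iota=2$ otherwise. The next proposition is the
central step. Its proof composes fractional linear maps and counts incidences
with hyperbolas, a theme familiar from~\cite{Bourgain}. The only incidence fact
needed here is that two hyperbolas with the same asymptotic directions share at
most two points.

\begin{proposition}[Triple counting]\label{prop:triples}
If $q\ge64$, then
\[
\frac1q\sum_{\lambda\in F}\kappa(\lambda)\ge\frac{\varepsilon^3}{\iota}-4q^{-1/2}.
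\]
\end{proposition}

\begin{proof}
Consider the $\varepsilon^3q^3$ triples $(x_1,x_2,x_3)$ of solutions of
$S(x)T(x^{-1})=1$ in $F^\times$. For each of them, write $y_i=x_i^{-1}$ and
\[
a=x_2-x_1,\qquad b=y_3-y_2,\qquad \lambda=1+ab,\qquad \mu=1+S_0(a)T_0(b).
\]
Using only $x_iy_i=1$, we obtain $\lambda x_3-a=x_1y_2x_3$ and
$\lambda y_1+b=y_1x_2y_3$. The same calculation applies to the pairs
$(S(x_i),T(y_i))$, whose products are also $1$. Hence
\begin{equation}\label{eq:pair}
(\lambda x_3-a)(\lambda y_1+b)=1,
\qquad
\bigl(\mu S(x_3)-S_0(a)\bigr)\bigl(\mu T(y_1)+T_0(b)\bigr)=1 .
\end{equation}

At most $2q^2$ triples have $ab=0$. For given $x_1\ne x_2$, each of the
conditions $\lambda=0$ and $\mu=0$ allows at most one $x_3$. After discarding
at most $4q^2$ triples, we may therefore assume that $\lambda\notin\{0,1\}$ and
$\mu\ne0$.

Fix $\lambda\notin\{0,1\}$. Now $b=(\lambda-1)/a$ and $\mu$ are functions of
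$a\in F^\times$. Call $a$ admissible if $\mu\ne0$. For admissible $a$, put
\begin{equation}\label{eq:st}
s=S_0(a/\lambda)-S_0(a)/\mu,\qquad t=T_0(b/\lambda)-T_0(b)/\mu,
\end{equation}
and let $H_a\subset F^2$ be the hyperbola $(X+s)(Y-t)=\mu^{-2}$. For
$z\in F^\times$, define
\[
Q(z)=\bigl(S(z/\lambda),\,T(z^{-1}/\lambda)\bigr).
\]
These points are distinct. Given a triple with parameter $\lambda$, put
$z=\lambda x_3-a$. By the first equation in~\eqref{eq:pair},
$x_3=(z+a)/\lambda$ and $y_1=(z^{-1}-b)/\lambda$, so $(a,z)$ determines the
triple. The second equation says that $Q(z)\in H_a$. The number of remaining
triples with parameter $\lambda$ is thus at most
\[
m=\sum_{z\in F^\times}g(z),\qquad
g(z)=|\{a\text{ admissible}:Q(z)\in H_a\}| .
\]

We next bound the number of $a$ that produce given parameters $(s,t,\mu^2)$.
There are at most $\iota$ choices of $\mu$. Once $\mu$ is fixed,
\eqref{eq:st} confines $a/\lambda$ to a coset of $\ker(S_0\lambda-\mu S_0)$ and
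$b/\lambda$ to a coset of $\ker(T_0\lambda-\mu T_0)$. Since $ab=\lambda-1\ne0$,
Lemma~\ref{lem:weil} shows that the number of such $a$ is at most
\[
\nu=\iota\bigl(q\kappa(\lambda)+2\sqrt q\bigr).
\]
Two hyperbolas with different parameters share at most two points. Indeed, the
difference of their equations is a nonzero polynomial of degree at most one,
and a line meets $H_a$ at most twice. Splitting the pairs $(a,a')$ according to
whether their parameters coincide, and applying the Cauchy--Schwarz inequality,
we get
\[
\frac{m^2}{q}\le\sum_zg(z)^2\le\nu m+2q^2 .
\]
It follows that
$m\le q\nu+\sqrt2\,q^{3/2}=\iota q^2\kappa(\lambda)+(2\iota+\sqrt2)q^{3/2}$.

Summing over $\lambda$ and restoring the discarded triples gives
\[
\varepsilon^3\le\frac{\iota}{q}\sum_\lambda\kappa(\lambda)
+(2\iota+\sqrt2)q^{-1/2}+4q^{-1}.
\]
For $q\ge64$, the last two terms total at most $4\iota q^{-1/2}$.
\end{proof}

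\subsection{Recovering the field automorphism}

For any linear map $L$, the operator $\Delta(\lambda,\mu)=L\lambda-\mu L$ is
additive in $(\lambda,\mu)$ and satisfies
\[
\Delta(\lambda\lambda',\mu\mu')=\Delta(\lambda,\mu)\lambda'+\mu\Delta(\lambda',\mu'),
\qquad
\Delta(\lambda^{-1},\mu^{-1})=-\mu^{-1}\Delta(\lambda,\mu)\lambda^{-1},
\]
the latter for $\lambda\mu\ne0$. Consequently, for $\theta,\theta'\in F\times F$,
\begin{equation}\label{eq:subadd}
\rho(\theta\pm\theta')\le\rho(\theta)+\rho(\theta'),\qquad
\rho(\theta\theta')\le\rho(\theta)+\rho(\theta'),\qquad
\rho(\theta^{-1})=\rho(\theta)\ \text{ for units }\theta .
\end{equation}
Since $S_0$ and $T_0$ are invertible, we also have
\begin{equation}\label{eq:axis}
\rho(\lambda,0)=\rho(0,\lambda)=2n\qquad(\lambda\ne0).
\end{equation}
Thus a short algebraic relation among the first coordinates of pairs of small
defect must also hold among their second coordinates. We combine this fact with
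the quotient-set argument of sum-product theory~\cite{BKT}.

\begin{lemma}[Extension to an automorphism]\label{lem:extend}
Let $R=\{\theta\in F\times F:\rho(\theta)<2n/9\}$, and let $\Lambda$ be its
projection to the first coordinate. If $|\Lambda|>\sqrt q$, then there is
$\tau\in\Aut(F)$ such that $\mu=\tau(\lambda)$ for all $(\lambda,\mu)\in R$.
\end{lemma}

\begin{proof}
Let $\xi\in F$. The map $(\lambda,\lambda')\mapsto\lambda-\xi\lambda'$ is not
injective on $\Lambda^2$, so $\xi=(\lambda_1-\lambda_2)/(\lambda_3-\lambda_4)$
with $\lambda_i\in\Lambda$ and $\lambda_3\ne\lambda_4$. Choose $\theta_i\in R$
with first coordinate $\lambda_i$. By \eqref{eq:subadd} and~\eqref{eq:axis},
$\theta_3-\theta_4$ is a unit. The element
$(\theta_1-\theta_2)(\theta_3-\theta_4)^{-1}$ has the form $(\xi,\tau(\xi))$,
where
\[
\rho(\xi,\tau(\xi))<8n/9 .
\]
This inequality determines $\tau(\xi)$, since the difference of two candidate
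pairs has first coordinate $0$ and defect less than $2n$. In particular,
$\tau(\lambda)=\mu$ for $(\lambda,\mu)\in R$, and $\tau(1)=1$.

For $\xi\in F$ and $\lambda\in\Lambda$, the pairs
\[
\bigl(0,\ \tau(\xi+\lambda)-\tau(\xi)-\tau(\lambda)\bigr),
\qquad
\bigl(0,\ \tau(\lambda\xi)-\tau(\lambda)\tau(\xi)\bigr)
\]
have defect less than $(8+8+2)n/9=2n$ by~\eqref{eq:subadd}. Both vanish
by~\eqref{eq:axis}.

The set of $h$ such that $\tau(\xi+h)=\tau(\xi)+\tau(h)$ for all $\xi$
therefore contains $\Lambda$. It is closed under addition. It is also closed
under multiplication by any nonzero $\lambda\in\Lambda$, because
\[
\tau(\xi+\lambda h)=\tau(\lambda)\tau(\xi/\lambda+h)=\tau(\xi)+\tau(\lambda h).
\]
The sums of products of elements of $\Lambda$ form a subfield with more than
$\sqrt q$ elements, which must be $F$. Hence $\tau$ is additive. The identity
$\tau(h\xi)=\tau(h)\tau(\xi)$ now passes from $h\in\Lambda$ to products and
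sums. So $\tau$ is an automorphism.
\end{proof}

\begin{proposition}[Low rank from many solutions]\label{prop:rank}
Let $q\ge64$, and suppose that
\[
\eta=\frac{\varepsilon^3}{\iota}-p^{-\lceil2n/9\rceil}-5q^{-1/2}>0 .
\]
Then there are $\tau\in\Aut(F)$ and $c,c'\in F^\times$ with
\[
p^{\rank(S_0-c\tau)}\le\eta^{-1},\qquad p^{\rank(T_0-c'\tau)}\le\eta^{-1}.
\]
\end{proposition}

\begin{proof}
Outside the set $\Lambda$ of Lemma~\ref{lem:extend}, we have
$\kappa(\lambda)\le p^{-\lceil2n/9\rceil}$. Proposition~\ref{prop:triples}
gives
\[
\sum_{\lambda\in\Lambda}\kappa(\lambda)\ge\eta q+\sqrt q .
\]
As $\kappa\le1$, we have $|\Lambda|>\sqrt q$, and the lemma supplies $\tau$.
For $\lambda\in\Lambda$, the maximum defining $\kappa(\lambda)$ is attained at
$\mu=\tau(\lambda)$. The kernel of $S_0\lambda-\tau(\lambda)S_0$ thus has at
least $q\kappa(\lambda)$ elements, and
\[
S_0(\lambda x)=\tau(\lambda)S_0(x)
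\]
holds for at least $\eta q^2+q^{3/2}$ pairs $(\lambda,x)$. At most $q$ of them
have $x=0$. Some $x\ne0$ therefore occurs with at least $\eta q$ values of
$\lambda$. For $c=S_0(x)/\tau(x)$, all the corresponding elements $\lambda x$
lie in $\ker(S_0-c\tau)$. This proves the first bound. The same argument, with
the same $\tau$, applies to $T_0$.
\end{proof}

\begin{theorem}[Stability of Hua's theorem]\label{thm:stability}
For every finite field $\F_q$ and all affine permutations $S,T$ of $\F_q$,
\[
w(S,T)-2q^{-1/2}\le\frac{N(S,T)}{q}\le
\max\bigl\{w(S,T)+3q^{-1/2},\ 2q^{-2/27}\bigr\}.
\]
\end{theorem}

\begin{proof}
The lower bound is contained in Lemma~\ref{lem:near}. For the upper bound,
suppose that $\varepsilon>2q^{-2/27}$. Since $\varepsilon\le1$, we have
$q>2^{13}$, and so $5q^{-1/2}\le q^{-2/9}$. Moreover,
$\varepsilon^3/\iota>4q^{-2/9}$ and $p^{-\lceil2n/9\rceil}\le q^{-2/9}$.
Proposition~\ref{prop:rank} applies with $\eta>2q^{-2/9}$. For the resulting
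$c,c',\tau$, the integer $k$ in Lemma~\ref{lem:near} satisfies
\[
2p^k\le2\eta^{-2}<q^{4/9}<\sqrt q .
\]
Both cases of that lemma give $N(S,T)\le q\,w(S,T)+3\sqrt q$.
\end{proof}

\section{Approximate Redundancy among Bases}
\label{sec:redundancy}

We return to $q=2^n$. We first determine the agreement of an arbitrary pair of
bases, and then find the closest pairs of distinct tasks.

\subsection{Agreement and orbit distance}

\begin{theorem}[Approximate task equivalence]\label{thm:main}
Let $n\ge2$, let $B,B'$ be ordered bases of $\F_{2^n}$, and put $d=d(B,B')$.
Then
\[
4^{-d}-2\cdot2^{-n/2}\le\agr(B,B')\le
\max\bigl\{4^{-d}+4\cdot2^{-n/2},\ 3\cdot2^{-2n/27}\bigr\}.
\]
In particular, $\bigl|\agr(B,B')-4^{-d}\bigr|\le3\cdot2^{-2n/27}$.
\end{theorem}

\begin{proof}
Let $S$ be the transition map and take $T=S$. By Lemma~\ref{lem:transition},
\[
q\cdot\agr(B,B')=N(S,S)+1,\qquad \max_\tau w_{1,\tau}=4^{-d}.
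\]
If $c\ne1$, then $c\ne c^{-1}$, so the kernels of $S-c\tau$ and $S-c^{-1}\tau$
meet only in $0$. This gives $w_{c,\tau}\le q^{-1}$. Hence
$4^{-d}\le w(S,S)\le4^{-d}+q^{-1}$. The displayed bounds follow from
Theorem~\ref{thm:stability} and $2q^{-1}\le q^{-1/2}$. The last statement uses
$4q^{-1/2}\le3q^{-2/27}$, which holds for $q\ge4$.
\end{proof}

Few bases have small distance from a given one. The theorem therefore limits
the number of examples needed to exclude all competing tasks.

\begin{corollary}[Identifying an orbit from examples]\label{cor:samples}
Fix $B$, and draw $14n$ independent uniform inputs from $V$. With probability
tending to $1$ as $n\to\infty$, every $B'$ for which $\Inv_{B'}$ matches
$\Inv_B$ on these inputs lies in $\mathcal O(B)$. Conversely, if $B$ is
uniformly random, no procedure recovers $\mathcal O(B)$ from $n-1$ such
examples with probability greater than $4n2^{-n}$.
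\end{corollary}

\begin{proof}
There are fewer than $2^{n^2}$ bases. The probability that one with agreement
at most $3\cdot2^{-2n/27}$ matches all the examples is at most
$3^{14n}2^{-n^2/27}$. For large $n$, Theorem~\ref{thm:main} shows that any
other basis at distance $d\ge1$ satisfies $4\cdot2^{-n/2}\le4^{-d}$, and so has
agreement at most $2\cdot4^{-d}\le2^{-d}$. There are at most $n2^{2nd}$ bases
at distance $d$. They contribute at most $\sum_{d\ge1}n2^{-12nd}$. Both bounds
tend to zero.

For the converse, fix the inputs and any randomness of the procedure. There are
at most $2^{n(n-1)}$ sequences of labels, and hence at most that many answers.
The orbit is uniformly distributed over
$|\GL_n(\F_2)|/n\ge2^{n^2}/(4n)$ possibilities.
\end{proof}

\subsection{The closest distinct tasks}

For $a\in F^\times$, let $\Kl(a)=\sum_{x\ne0}(-1)^{\Tr(x+a/x)}$. Lachaud and
Wolfmann~\cite{LW} proved that, for $n\ge3$, the values of $\Kl$ are exactly
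the integers in $[-2\sqrt q,2\sqrt q]$ that are congruent to $-1$ modulo $4$.

\begin{theorem}[Largest agreement of distinct tasks]\label{thm:extremal}
For every $n\ge28$ and every ordered basis $B$,
\[
\max_{B'\notin\mathcal O(B)}2^n\agr(B,B')
=\left\lfloor\frac{(2^{n/2}+1)^2}{4}\right\rfloor+2 .
\]
Every maximizing basis has $d(B,B')=1$. The right side is attained by some
$B'\notin\mathcal O(B)$ for every $n\ge3$.
\end{theorem}

\begin{proof}
Write $Z_0=\lfloor(\sqrt q+1)^2/4\rfloor$. We first consider the maps
\begin{equation}\label{eq:transvection}
S(x)=x+\gamma\Tr(ax),\qquad a,\gamma\in F^\times,\quad \Tr(a\gamma)=0 .
\end{equation}
These are exactly the linear bijections that differ from the identity by a map
of rank one. Expanding
\[
\frac14\sum_{x\in F}\bigl(1\pm(-1)^{\Tr(ax)}\bigr)\bigl(1\pm(-1)^{\Tr(ax^{-1})}\bigr)
\]
with equal signs shows that $(\Tr(ax),\Tr(ax^{-1}))$ takes each of the values
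$(0,0)$ and $(1,1)$ exactly
\[
Z(a)=\frac{q+1+\Kl(a^2)}{4}
\]
times. When both traces are $0$, the equation $S(x^{-1})=S(x)^{-1}$ holds. When
they differ, it fails. When both are $1$, it reads
$(x+\gamma)(x^{-1}+\gamma)=1$, or $x+x^{-1}=\gamma$, and has at most two
solutions. Since $Z(a)$ is an integer, \eqref{eq:weil} bounds the number of
agreements by $Z_0+2$.

For $n\ge3$, the theorem of Lachaud and Wolfmann provides $a$ with
$\Kl(a^2)=4Z_0-q-1$, so that $Z(a)=Z_0\ge3$. Choose $x_0\ne1$ with
$\Tr(ax_0)=\Tr(ax_0^{-1})=1$, and put $\gamma=x_0+x_0^{-1}$. Then $\gamma\ne0$
and $\Tr(a\gamma)=0$, and both $x_0$ and $x_0^{-1}$ are solutions. The basis
$B'=S(B)$ has exactly $Z_0+2$ agreements with $B$. Since $q/4<Z_0+2<q$, it lies
outside $\mathcal O(B)$ and has agreement above $1/4$.

Now let $n\ge28$, and let $B'\notin\mathcal O(B)$ be any basis with
$\agr(B,B')\ge1/4$. Apply Proposition~\ref{prop:rank} to its transition map
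$S$, with $T=S$. Here $\varepsilon\ge1/4-1/q$ and $\lceil2n/9\rceil\ge7$, so
\[
\eta\ge2^{-6}-2^{-28}-2^{-7}-5\cdot2^{-14}>2^{-8}.
\]
Thus $r=\rank(S-c\tau)\le7$ for some $c$ and $\tau$. Use Lemma~\ref{lem:near}
with $c'=c$ and $k=2r$. If $c\ne1$, or if $c=1$ and $r\ge2$, it gives
\[
N(S,S)\le q/16+2\sqrt q+2^{15}<q/4-1,
\]
which is a contradiction. Hence $c=1$ and $r\le1$. As $B'\notin\mathcal O(B)$,
we have $r=d(B,B')=1$. The map $\tau^{-1}S$ has the
form~\eqref{eq:transvection} and commutes with inversion at the same points as
$S$. There are at most $Z_0+2$ such points.
\end{proof}

This completes the comparison of individual bases. We turn to the map in which
the basis is a variable.

\section{Algebraic Complexity of the Raw Formulation}
\label{sec:anf}

Following~\cite{ZZ}, define
\[
\fraw(P,\uu)=\adj(P)J_n(P\uu),\qquad P=(p_{ij})\in\F_2^{n\times n},\quad\uu\in V,
\]
so that $\fraw(P_B,\cdot)=\Inv_B$. Let $M_{ki}$ be the minor of $P$ with row
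$k$ and column $i$ deleted, and let $J_{n,k}$ be the $k$th coordinate of $J_n$.
The $i$th coordinate of $\fraw$ is
\[
f_i=\sum_kM_{ki}\,J_{n,k}(P\uu).
\]
The ANF of a Boolean function is its multilinear polynomial over $\F_2$. The
degree of a Boolean map is the largest degree among the ANFs of its
coordinates.

\subsection{Degree and intrinsic degree}

\begin{definition}[Intrinsic degree]
The \emph{intrinsic degree} $\deg_{\GL}(\fraw)$ is the least degree of a map
$\F_2^{n\times n}\times V\to V$ that agrees with $\fraw$ on
$\GL_n(\F_2)\times V$.
\end{definition}

Neither degree depends on the reference basis. Changing it replaces $J_n$ by
$C^{-1}J_nC$ for an invertible matrix $C$. Since $\adj(CP)=\adj(P)C^{-1}$, this
replaces $\fraw(P,\uu)$ by $\fraw(CP,\uu)$, and the substitution $P\mapsto CP$
preserves both degree and invertibility. Every field $\F_{2^n}$ has a self-dual
basis over $\F_2$, that is, one with $\Tr(e_ke_l)=\delta_{kl}$~\cite{SL}. In
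this subsection we take $E$ to be self-dual and identify $F$ with $V$. The
coordinates of $x$ are then $x_k=\Tr(e_kx)$.

\begin{lemma}[The two highest layers of inversion]\label{lem:layers}
For $n\ge2$ and each $k$,
\[
J_{n,k}=\phi_k+R_k,\qquad \phi_k(x)=\prod_{l\ne k}(1+x_l),\qquad\deg R_k\le n-2 .
\]
After a suitable reordering of $E$, the monomial $\prod_{l=2}^{n-1}x_l$ occurs
in $R_n$.
\end{lemma}

\begin{proof}
The coefficient of $\prod_{l\notin I}x_l$ in a Boolean function $g$ is
$\sum_xg(x)\prod_{l\in I}(1+x_l)$. If $\sum_xg(x)$ and all the sums
$\sum_xg(x)x_a$ vanish, then $\deg g\le n-2$, and for $a\ne b$ the coefficient
of $\prod_{l\ne a,b}x_l$ is $\sum_xg(x)x_ax_b$.

In $F$, the sum $\sum_{x\ne0}x^m$ is $1$ when $q-1$ divides $m$, and is $0$
otherwise. Let $0\le i,j,l<n$. Modulo $q-1$, uniqueness of binary expansions
shows that $2^i\equiv2^j$ exactly when $i=j$, and that $2^i\equiv2^j+2^l$
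exactly when $j=l$ and $i\equiv j+1\pmod n$. Expanding the traces in
$J_{n,k}(x)=\Tr(e_kx^{-1})$ and in the coordinates gives
\[
\sum_xJ_{n,k}(x)=0,\qquad
\sum_xJ_{n,k}(x)x_a=\delta_{ka},\qquad
\sum_xJ_{n,k}(x)x_ax_b=\Tr(e_k^2e_ae_b).
\]
The function $\phi_k$ is the indicator of $\{0,e_k\}$. For $a\ne b$, its
corresponding sums are $0$, $\delta_{ka}$ and $0$. Hence $\deg R_k\le n-2$, and
the coefficient of $\prod_{l\ne a,b}x_l$ in $R_a$ is $\Tr(e_a^3e_b)$.

Choose $a$ with $e_a\ne1$. Then $e_a^3\notin\{0,e_a\}$, so $\Tr(e_a^3e_b)=1$
for some $b\ne a$. Reorder $E$ so that $a=n$ and $b=1$.
\end{proof}

Both lower bounds below use the monomial
\[
\pi=\prod_{t=1}^{n-1}p_{tt}\,p_{t,t+1}.
\]
The only monomial of $M_{n1}$ dividing $\pi$ is $\prod_{t<n}p_{t,t+1}$, and the
only monomial of $M_{nn}$ dividing $\pi$ is $\prod_{t<n}p_{tt}$. To see this,
note that row $t$ must use column $t$ or $t+1$, and compare the sums of the
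column indices.

\begin{theorem}[Degree of the raw formulation]\label{thm:degree}
For every $n\ge2$, $\deg(\fraw)=3(n-1)$.
\end{theorem}

\begin{proof}
The upper bound is from~\cite{ZZ}: each $M_{ki}$ has degree $n-1$, and each
$J_{n,k}(P\uu)$ has degree at most $2(n-1)$.

For the lower bound, view $f_1$ as a multilinear polynomial in $\uu$ and
extract the coefficient of $u_1\cdots u_{n-1}$. The functions $R_k(P\uu)$ have
degree at most $n-2$ in $\uu$ and do not contribute. The coefficient in
$\phi_k(P\uu)$ is the permanent of $P$ with row $k$ and column $n$ deleted,
which equals $M_{kn}$ over $\F_2$. The coefficient in $f_1$ is thus
$\sum_kM_{k1}M_{kn}$.

Since $\pi$ involves each of the first $n-1$ rows, it can occur only in the
summand $k=n$, where it arises exactly once. So $f_1$ contains
$\pi u_1\cdots u_{n-1}$, which has degree $3(n-1)$.
\end{proof}

The top two degrees can be removed by changing the values at singular matrices,
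and no further reduction is possible.

\begin{theorem}[Intrinsic degree of the raw formulation]\label{thm:intrinsic}
For every $n\ge3$, $\deg_{\GL}(\fraw)=3n-5$.
\end{theorem}

\begin{proof}
We begin with the upper bound. For invertible $P$, we have $\phi_k(P\uu)=1$
exactly when $\uu$ is zero or is the $k$th column of $P^{-1}$. The $i$th entry
of that column is $M_{ki}$. Therefore
\[
M_{ki}\,\phi_k(P\uu)=u_i\,\phi_k(P\uu)+M_{ki}\prod_{j=1}^n(1+u_j)
\qquad\text{for }P\in\GL_n(\F_2).
\]
The right side has degree at most $n-1$ in $P$. The left side has degree at
most $n-1$ in $\uu$, so the coefficient of $u_1\cdots u_n$ on the right
vanishes at every invertible $P$. Delete the monomials divisible by
$u_1\cdots u_n$ from the right side and sum over $k$. We obtain a polynomial
$h_i$, of degree at most $n-1$ in each of $P$ and $\uu$, such that
\begin{equation}\label{eq:reduced}
f_i=h_i+\sum_kM_{ki}R_k(P\uu)\qquad\text{on }\GL_n(\F_2)\times V .
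\end{equation}
The right side has degree at most $\max\{2n-2,\,(n-1)+2(n-2)\}=3n-5$.

For the lower bound, let $g$ agree with $f_1$ on $\GL_n(\F_2)\times V$. The
determinant is the indicator of $\GL_n(\F_2)$, so~\eqref{eq:reduced} gives an
identity on the full Boolean domain:
\begin{equation}\label{eq:det}
\det(P)\,g=\det(P)\,h_1+\sum_k\det(P)\,M_{k1}R_k(P\uu).
\end{equation}
We claim that its ANF contains the monomial
\[
\Pi=p_{nn}\,\pi\prod_{t=2}^{n-1}p_{t,t-1}\,u_{t-1}.
\]
This monomial has $3n-3$ matrix variables and total degree $4n-5$. As $\det(P)$
has degree $n$, the claim implies $\deg g\ge3n-5$.

The term $\det(P)h_1$ has degree at most $2n-1<3n-3$ in $P$, so it does not
contain $\Pi$. Expand the sum in~\eqref{eq:det}. Each resulting term is the
product of a monomial of $\det(P)$, a monomial of $M_{k1}$, and a factor
\[
\prod_{t\in I}p_{t,j(t)}\,u_{j(t)},
\]
where $\prod_{t\in I}x_t$ occurs in $R_k$ and $j:I\to\{1,\dots,n\}$. Suppose
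that such a term reduces to $\Pi$. It has $2n-1+|I|\le3n-3$ matrix factors, so
$|I|=n-2$ and these factors are distinct.

Row $t$ supplies $1+\mathbf 1_{t\ne k}+\mathbf 1_{t\in I}$ factors. In $\Pi$,
row $n$ occurs once and row $1$ occurs twice. This forces $k=n$ and
$I=\{2,\dots,n-1\}$, and this monomial does occur in $R_n$ by
Lemma~\ref{lem:layers}. Comparing the operand variables shows that $j$ is a
bijection onto $\{1,\dots,n-2\}$. Comparing the matrix variables shows that
$j(t)\ge t-1$. Hence $j(t)=t-1$ for all $t\in I$.

The other two monomials must have product $p_{nn}\pi$. The one from $M_{n1}$ is
then $\prod_{t<n}p_{t,t+1}$, and the one from $\det(P)$ is $\prod_tp_{tt}$.
Exactly one term reduces to $\Pi$, which proves the claim.
\end{proof}

\subsection{Joint ANF leap}

The reference basis $E$ is arbitrary again. We recall the measure introduced
in~\cite{ZZ}.

\begin{definition}[Joint ANF leap]
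Collect the variable sets of the monomials that occur in some coordinate of a
nonzero Boolean map $G$. The \emph{joint ANF leap} $\leap(G)$ is the least
$\ell$ for which these sets can be listed so that each contains at most $\ell$
variables absent from all earlier sets.
\end{definition}

\begin{theorem}[Joint ANF leap of the raw formulation]\label{thm:leap}
For every $n\ge2$ and every reference basis, $\leap(\fraw)=n$.
\end{theorem}

\begin{proof}
We recall the lower bound from~\cite{ZZ}. An input with fewer than $n$ ones has
$\uu=\mathbf0$ or $\rank P\le n-2$, and $\fraw$ vanishes in either case. Every
monomial therefore has at least $n$ variables, and the leap is at least $n$. It
also follows that the coefficient of a monomial with exactly $n$ variables is
the value of $\fraw$ at the indicator of those variables.

For the upper bound, choose $l$ with $e_l\ne1$. Since
$e_l^{-1}\notin\{0,e_l\}$, the vector $[e_l^{-1}]_E$ has a $1$ in some position
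$i\ne l$. For a permutation $\omega$ of $\{1,\dots,n\}$, consider the set of
$n$ variables
\[
A_\omega=\{p_{t,\omega(t)}:t\ne i\}\cup\{u_{\omega(l)}\}.
\]
At its indicator, $P\uu=[e_l]_E$, and the only nonzero entry of $\adj(P)$ is in
position $(\omega(i),i)$. Thus $f_{\omega(i)}=1$ there, and $A_\omega$ is the
variable set of a monomial of $\fraw$.

List the sets $A_\omega$ first. Together they contain all the variables except
the $n$ entries of row $i$ of $P$. No set in the list, including those added
afterwards, introduces more than $n$ variables.
\end{proof}

\section{Discussion}

\paragraph{Partial redundancy across orbits.}
Separating Galois orbits removes identical tasks, but it leaves tasks that
share about $1/4$, $1/16$, $1/64,\dots$ of their values. By
Theorem~\ref{thm:main}, these numbers and $0$ are the only possible limits of
the agreement of distinct tasks as $n\to\infty$. Corollary~\ref{cor:samples}
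concerns the information in the examples and does not provide an efficient
learning algorithm.

\paragraph{Range of the estimates.}
The upper bound in Theorem~\ref{thm:main} is nontrivial only for $n\ge22$,
whereas Theorem~\ref{thm:gap} applies in all dimensions. When the agreement
exceeds $3\cdot2^{-2n/27}$, the error is $O(2^{-n/2})$, and
Theorem~\ref{thm:extremal} shows that this order cannot be improved. We do not
claim that the exponent $2/27$ or the restriction $n\ge28$ is optimal.

\paragraph{The role of singular matrices.}
The choice of extension can lower the degree by only two when $n\ge3$. The leap
is much more sensitive. Every input with a single nonzero bit has a singular
matrix, and assigning nonzero outputs to these inputs produces an extension of
leap $1$. The value $n$ in Theorem~\ref{thm:leap} is thus a feature of the
adjugate extension, while degree at least $3n-5$ is a feature of the task.

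\section{Conclusion}

The classification of identical inversion maps is the distance-zero case of a
quantitative law: bases whose orbits have rank distance $d$ give maps that
agree on a proportion $4^{-d}+O(2^{-2n/27})$ of the inputs. The underlying
stability theorem holds over every finite field, and its proof yields the exact
minimum distance between distinct binary inversion maps for $n\ge28$. For the
raw formulation with $n\ge3$, the degree, intrinsic degree and joint ANF leap
are $3n-3$, $3n-5$ and $n$. The best uniform error exponent and the minimum
distance in the remaining dimensions are not determined here.

\end{document}
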